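# The exact polynomial-time trade-off between sparsity and accuracy for mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning problems ask for a mixture of a few candidate distributions that explains a target. Finding the best mixture of $k$ candidates is NP-hard, so efficient algorithms must use extra components. For arbitrary candidates, the best guarantee we know of is that $O(k/\epsilon^3)$ components give $\ell_1$ error $\epsilon$ (Bhaskara, Suresh and Zadimoghaddam, 2015). We determine the trade-off exactly. If the target is a mixture of $k$ candidates and $Tk$ components are allowed, the threshold for the total variation error attainable in polynomial time is
$$\psi(T)=e^{-T}\,T^{\lfloor T\rfloor}/\lfloor T\rfloor!$$
for every real $T\ge1$, unless P = NP. In particular, $(2/\pi+o(1))\,k/\epsilon^2$ components suffice for $\ell_1$ error $\epsilon$, and any smaller leading constant is NP-hard to achieve, even with negative weights. Our algorithm is deterministic and is also optimal for misspecified targets. A sample-based version learns sparse mixtures of any $n$ densities from $O(k\log n/\epsilon^4)$ observations.

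## 1 Introduction

Sparse mixtures are a basic way to describe data. A document combines a few topics, a spectrum a few materials, and a population a few subpopulations. In each case we have a large dictionary of distributions and want a small weighted subset that reproduces a target. Searching all subsets of size $k$ in a dictionary of size $n$ takes about $n^k$ time. Recovery guarantees for faster methods usually require the dictionary elements to be dissimilar, which fails for a fine grid of parametric densities.

One way around this difficulty is to give up on identifying the true components and allow a somewhat larger mixture. Bhaskara, Suresh and Zadimoghaddam [7] showed that nonnegativity alone then suffices. If $k$ components reproduce the target, their algorithm finds $O(k/\epsilon^3)$ components with $\ell_1$ error $\epsilon$. They also gave evidence, based on a planted version of set cover, that a polynomial dependence on $1/\epsilon$ is needed. Their bounds do not determine the optimal sparsity, and we know of no later improvement for general dictionaries.

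How many components does an efficient algorithm need? We answer this question with an algorithm and an NP-hardness result that match at every constant sparsity ratio. The algorithm uses the fact that each weighted component of an exact solution lies pointwise below the target. A linear program can enforce this property, and sampling from its solution then produces relative fluctuations no worse than those of a Poisson variable. The hardness result shows that these fluctuations cannot be avoided, however the weights are chosen. We also show how to run the method from samples, which reduces the sample size in the Gaussian mixture application of [7] from exponential to nearly linear in the dimension.

## 2 Preliminaries and related work

Let $A\in\mathbb R_+^{m\times n}$ and $b\in\mathbb R_+^m$ have rational entries. Write $\Delta$ for the probability simplex in $\mathbb R^n$, and $\Delta_k$ for its elements with at most $k$ nonzero entries. The *overlap* of $x\in\mathbb R_+^n$ is
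$$F(x):=\sum_{j=1}^m\min\{b_j,(Ax)_j\}.$$
An instance is *stochastic* if $b$ and the columns of $A$ are probability vectors. In that case, for $x\in\Delta$,
$$\mathrm{TV}(b,Ax)=\tfrac12\|b-Ax\|_1=1-F(x),$$
and we set $\mathrm{OPT}:=\min_{x\in\Delta_k}\mathrm{TV}(b,Ax)$. A stochastic instance is *realizable* if $\mathrm{OPT}=0$. Any nonnegative system $Ax=b\ne0$ with a $k$-sparse nonnegative solution becomes realizable after we delete zero columns and normalize.

Let $P_T$ denote a Poisson variable with mean $T$. Our results involve two functions:
$$\psi(T):=\mathbb E\,(1-P_T/T)_+,\qquad \lambda(T):=\inf_{s\in\mathbb R}\mathbb E\,|1-sP_T|.$$
The sum defining $\psi$ telescopes to $\mathbb P(P_T=\lfloor T\rfloor)$, which is the formula in the abstract. Hence $\psi$ is continuous and nonincreasing, and $\psi(T)\sim(2\pi T)^{-1/2}$ by Stirling's formula. Also,
$$\lambda(T)\le 2\psi(T)=\mathbb E|1-P_T/T|\le T^{-1/2}.\tag{1}$$

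**Sparse approximation.** For signed matrices, greedy guarantees depend on conditioning [18], and large increases in sparsity do not remove the hardness [13]. Approximate Carathéodory theorems give dimension-free bounds in $\ell_p$ for $2\le p<\infty$ [4]. No such bound holds in $\ell_1$ without a sparsity promise, as the identity matrix with a uniform target shows.

**Coverage.** Feige [12] proved the threshold $1-1/e$ for maximum coverage. For integer $T$, the ratio $1-\psi(T)$ appears in maximum multi-coverage [6], and related Poisson ratios are optimal for other concave coverage objectives [5, 11]. We use the Poisson comparison from this literature and Feige's partition gadget. Those problems select sets with prescribed weights. Here the algorithm must handle components of very different masses, and the lower bound must hold against freely chosen real weights on a $T$ times larger support.

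**Learning mixtures.** Classical bounds for greedy mixture estimation depend on bounds for density ratios [15, 20]. Mixtures of $k$ Gaussians in $\mathbb R^d$ can be learned from $\widetilde O(kd^2/\epsilon^2)$ samples, in time exponential in $k$ [3]. For univariate Gaussians, the special structure permits $\widetilde O(k)$ components in polynomial time [16]. Our learner first fits a dense mixture with the Soft-Bayes update [19]. It then chooses a sparse reweighting on a random set of evaluation points, a device also used for coresets and feature compression [1, 8].

## 3 Mixture compression via Poisson rounding

Our algorithm solves a linear relaxation and rounds it to $t\ge k$ components. A parameter $\eta\in(0,1]$ controls a lower-order error term, and $\eta=1$ already gives the optimal leading constant as $\epsilon\to0$. We assume $t<n$, since otherwise one linear program maximizes $F$ over all of $\Delta$. We discard rows with $b_j=0$, which do not affect $F$.

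### 3.1 Algorithm derivation

Maximizing $F$ over $\Delta$ is easy but ignores sparsity. As in facility location [9], we add a variable $y_i$ for the extent to which column $i$ is used, and a variable $z_{ij}$ for the part of $b_j$ that it explains. We also guess the set $H$ of components with weight above $\eta$, a form of partial enumeration [14]. This set has fewer than $1/\eta$ elements, so it is empty when $\eta=1$.

With $k':=k-|H|$, the relaxation is
$$
\begin{aligned}
\max_{x\in\Delta,\ y\ge0,\ z\ge0}\quad&\sum_{i,j}z_{ij}\\
\text{s.t.}\quad&\textstyle\sum_i z_{ij}\le b_j,\qquad z_{ij}\le x_iA_{ji}&&\text{for all }i,j,\\
&z_{ij}\le y_ib_j,\qquad x_i\le\eta y_i&&\text{for all }i\notin H\text{ and all }j,\\
&\textstyle\sum_{i\notin H}y_i=k'.
\end{aligned}\tag{2}
$$
If $k'=0$, then $x$ is supported on $H$ and needs no rounding. Otherwise put $t':=t-|H|$ and $T':=t'/k'$. For $i\notin H$ with $y_i>0$, and for each row $j$, define
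$$w_i:=\frac{x_i}{y_i}\in[0,\eta],\qquad c_{ij}:=\frac{z_{ij}}{y_ib_j}\in[0,1],\qquad h_j:=\sum_{i\in H}\frac{z_{ij}}{b_j}.$$

We would like to sample columns in proportion to $y_i$ and give each draw weight $w_i/T'$. The total weight must also stay close to one, so we stratify by weight, as in [22]. Lay intervals of lengths $y_i$ along $[0,k')$ in nonincreasing order of $w_i$, and cut $[0,k')$ into $t'$ equal strata. Independently for each $s$, let $I_s$ be the column whose interval contains a uniform point of stratum $s$. Set
$$\tilde x:=\sum_{i\in H}x_i\mathbf e_i+\frac1{T'}\sum_{s=1}^{t'}w_{I_s}\mathbf e_{I_s},\tag{3}$$
where $\mathbf e_i$ is the $i$th standard basis vector.

To remove the randomness we use the surrogate
$$\Phi(i_1,\dots,i_{t'}):=\sum_j b_j\,\mathbb E\min\Big\{1,\ h_j+\frac1{T'}\sum_{s=1}^{t'}B_{sj}\Big\},\tag{4}$$
where the $B_{sj}\sim\mathrm{Bernoulli}(c_{i_sj})$ are independent. It is a lower bound on the overlap, and its conditional expectations can be computed exactly.

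> **Algorithm 1: Mixture compression**
>
> **Input:** $A$, $b$, integers $k\le t$, rational $\eta\in(0,1]$.
> **Output:** $\hat x\in\Delta_t$.
>
> 1. Solve (2) for every $H$ with $|H|\le k$ and $|H|<1/\eta$. Keep a feasible solution of largest value. If $|H|=k$, return its $x$.
> 2. For $s=1,\dots,t'$, choose $i_s$ in the support of $I_s$ to maximize $\mathbb E\,\Phi(i_1,\dots,i_s,I_{s+1},\dots,I_{t'})$.
> 3. Form $\tilde x$ from (3) with $I_s=i_s$.
> 4. Return $\hat x=\tilde x/\|\tilde x\|_1$, or any vertex of $\Delta$ if $\tilde x=0$.

### 3.2 Theoretical results

The first theorem assumes only nonnegativity. It is proved in Appendix A.

**Theorem 3.1.** *Let $T=t/k\ge1$. Algorithm 1 runs in time $(n+1)^{\lceil1/\eta\rceil-1}$ times a polynomial in the input length, and*
$$F(\hat x)\ge\Big(1-\psi(T)-\frac\eta T\Big)\max_{x\in\Delta_k}F(x).$$
*In particular, on stochastic instances,*
$$\mathrm{TV}(b,A\hat x)\le\mathrm{OPT}+\Big(\psi(T)+\frac\eta T\Big)(1-\mathrm{OPT}).\tag{5}$$

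The second theorem, proved in Appendix B, shows that $\psi$ cannot be improved.

**Theorem 3.2.** *Fix a real $T\ge1$ and $\gamma\in(0,1)$. Given a stochastic instance $(A,b,k)$, it is NP-hard to distinguish the following cases.*

- **Yes:** *$Ax=b$ for some $x\in\Delta_k$.*
- **No:** *every $x\in\mathbb R^n$ with at most $Tk$ nonzero entries satisfies $\|b-Ax\|_1\ge\lambda(T)-\gamma$. If such an $x$ lies in $\Delta$, it also satisfies $\mathrm{TV}(b,Ax)\ge\psi(T)-\gamma$.*

**Corollary 3.3.** *On realizable instances, the following hold.*

*(a) Fix $T\ge1$ and $0<\gamma<\psi(T)$. A mixture with at most $Tk$ components and total variation error at most $\psi(T)+\gamma$ can be found in polynomial time. Achieving $\psi(T)-\gamma$ is NP-hard.*

*(b) A mixture with $\ell_1$ error at most $\epsilon$ and $(2/\pi+o(1))k/\epsilon^2$ components can be found in polynomial time. The $o(1)$ term depends only on $\epsilon$ and vanishes as $\epsilon\to0$.*

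*(c) For every $0<c<2/\pi$ and every sufficiently small fixed $\epsilon$, it is NP-hard to find $x\in\mathbb R^n$ with at most $ck/\epsilon^2$ nonzero entries and $\|b-Ax\|_1\le\epsilon$.*

*Proof.* For (a), use Theorem 3.1 with $t=\lfloor Tk\rfloor$ and a fixed $\eta\le\gamma/2$. By continuity, $\psi(t/k)\le\psi(T)+\gamma/2$ once $k$ exceeds a constant. For smaller $k$, enumerate all supports. Hardness follows from Theorem 3.2 with $\gamma/2$.

For (b), take $\eta=1$ and the least integer $T$ with $2\psi(T)+2/T\le\epsilon$.

For (c), we apply Theorem 3.2 with $T=c/\epsilon^2$, so it suffices to show $\lambda(T)\ge(1-o(1))\sqrt{2/(\pi T)}$. By (1) and Jensen's inequality, the infimum defining $\lambda$ can be restricted to $|1-sT|\le T^{-1/2}$. For such $s$,
$$\mathbb E|1-sP_T|\ge s\sqrt T\,\inf_{a\in\mathbb R}\mathbb E\Big|\frac{P_T-T}{\sqrt T}-a\Big|.$$
The standardized variable has unit variance and converges in law to a standard normal, so it also converges in Wasserstein-1 distance. The last infimum therefore tends to $\sqrt{2/\pi}$. ∎

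For example, $\psi(15)\approx0.102$ and $\psi(16)\approx0.099$. Total variation error $0.1$ is thus efficiently attainable with $16k$ components and NP-hard to attain with $15k$.

The bound (5) is also tight, up to the $\eta$ term, at every level of misspecification. Given a rational $o\in[0,1)$, add two rows to a hard instance. Replace each column $a$ by $((1-o)a,\,o,\,0)$ and replace $b$ by $((1-o)b,\,0,\,o)$. Every overlap is multiplied by $1-o$. Yes instances then have $\mathrm{OPT}=o$, while No instances have error at least $o+(\psi(T)-\gamma)(1-o)$.

| | Bhaskara et al. [7] | This paper |
|---|---|---|
| Components for $\ell_1$ error $\epsilon$ | $O(k/\epsilon^3)$ | $(2/\pi+o(1))k/\epsilon^2$ |
| Lower bound polynomial in $1/\epsilon$ | from planted set cover | matching, from P ≠ NP |
| Samples for axis-aligned Gaussians | roughly $(kd/\epsilon^3)^d$ | $\widetilde O(kd/\epsilon^4)$ |

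*Table 1: Comparison with earlier guarantees. The last row is Corollary 4.2.*

## 4 Learning from samples

Now let $a_1,\dots,a_n$, with $n\ge2$, be probability densities on a common measure space, and write $q_x:=\sum_ix_ia_i$. We observe independent samples $X_1,\dots,X_N,Y_1,\dots,Y_N$ from an unknown density $p$. In this section $\mathrm{OPT}:=\min_{x\in\Delta_k}\mathrm{TV}(p,q_x)$.

> **Algorithm 2: Sparse mixture learning**
>
> 1. Set $\tau=\sqrt{\ln n/(5kN)}$ and $x^1=(1/n,\dots,1/n)$.
> 2. For $s=1,\dots,N$, set $x_i^{s+1}=x_i^s\big(1-\tau+\tau\,a_i(X_s)/q_{x^s}(X_s)\big)$ for all $i$. If the denominator vanishes, set $x^{s+1}=x^s$.
> 3. Let $\bar q=N^{-1}\sum_{s=1}^Nq_{x^s}$.
> 4. For $j\le N$, set $b_j=1/N$ and $A_{ji}=a_i(Y_j)/(N\bar q(Y_j))$, with $0/0=0$. Round each $A_{ji}$ down to a multiple of $N^{-2}$.
> 5. Return the output $\hat x$ of Algorithm 1 on $(A,b,k,t,\eta)$.

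Steps 1–4 use $O(Nn)$ density evaluations and arithmetic operations. Every weight in $\bar q$ is at least $1/(Nn)$, so $A_{ji}\le n$ and the entries passed to Algorithm 1 have $O(\log(Nn))$ bits. The following theorem, proved in Appendix C, needs no bound on the densities or their ratios.

**Theorem 4.1.** *Let $N\ge\ln n$ and $T=t/k\ge1$. For a universal constant $C$, the output $\hat x\in\Delta_t$ of Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{TV}(p,q_{\hat x})\le\psi(T)+\frac\eta T+C\left(\sqrt{\mathrm{OPT}}+\Big(\frac{k\ln n}{N}\Big)^{1/4}+\Big(\frac{t\ln n}{N}\Big)^{1/2}\right).$$

With $\eta=1$, $T=\lceil\epsilon^{-2}\rceil$ and $N=\lceil k\ln n/\epsilon^4\rceil$, the expected error is $O(\epsilon+\sqrt{\mathrm{OPT}})$. Building the dictionary from a preliminary sample gives the next result, proved in Appendix D.

**Corollary 4.2.** *Let $p$ be any mixture of $k$ nondegenerate Gaussians in $\mathbb R^d$, and let $\epsilon\in(0,1)$. One can output a mixture of $O(k/\epsilon^2)$ Gaussians with expected total variation error at most $\epsilon$, using $\widetilde O(kd^2/\epsilon^4)$ samples and $k^{O(d)}(2d/\epsilon)^{O(d^2)}$ operations. For axis-aligned Gaussians, $\widetilde O(kd/\epsilon^4)$ samples and $k^{O(1)}(2d/\epsilon)^{O(d)}$ operations suffice, and the output components are axis-aligned.*

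## 5 Conclusion

For arbitrary dictionaries, the polynomial-time threshold for total variation error with a $T$-fold increase in components is the probability that a Poisson variable of mean $T$ equals its mode. This determines both the exponent and the leading constant for sparse solutions of nonnegative linear systems.

Our hardness results concern fixed accuracy and general dictionaries, and structured families may admit smaller mixtures. We also do not know whether the $\epsilon^{-4}$ sample size or the $\sqrt{\mathrm{OPT}}$ term in Theorem 4.1 is necessary for efficient learners.

## Appendix A: Proof of Theorem 3.1

We use the following standard comparison (cf. [5, 6]).

**Lemma A.1.** *Let $h,\rho\ge0$ with $h+\rho\le1$. Let $S$ be a sum of independent Bernoulli variables with $\mathbb ES=T\rho$. Then*
$$\mathbb E\min\{1,h+S/T\}\ge(1-\psi(T))(h+\rho).$$

*Proof.* Let $g(u)=\min\{1,u/T\}$. Every concave $f$ satisfies $f(l)\le f(0)+l(f(1)-f(0))$ for integers $l\ge0$. Replacing one Bernoulli summand by an independent Poisson variable with the same mean therefore cannot increase $\mathbb Eg(Th+S)$. By Jensen's inequality, neither can replacing the constant $Th$ by an independent $P_{Th}$. Thus
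$$\mathbb Eg(Th+S)\ge G(T(h+\rho)),\qquad G(u):=\mathbb Eg(P_u).$$
We have $G(0)=0$ and $G''(u)=\mathbb E[g(P_u+2)-2g(P_u+1)+g(P_u)]\le0$. Hence $G(T(h+\rho))\ge(h+\rho)G(T)$, and $G(T)=1-\psi(T)$. ∎

*Proof of Theorem 3.1.* Let $L$ be the value retained in Step 1.

**The relaxation.** Let $x^*$ maximize $F$ on $\Delta_k$, and take $H=\{i:x_i^*>\eta\}$. Put $y_i=1$ on the rest of the support of $x^*$, then increase $y$ arbitrarily until it sums to $k'$. Set
$$z_{ij}=x_i^*A_{ji}\min\{1,b_j/(Ax^*)_j\},$$
with $z_{ij}=0$ if $(Ax^*)_j=0$. This is feasible for (2) and has value $F(x^*)$. Hence $L\ge F(x^*)$.

From now on $(H,x,y,z)$ is the retained solution. If $k'=0$, then $F(x)\ge L$ and the guarantee follows. Otherwise $T'\ge T$, because $t\ge k$. Columns $i\notin H$ with $y_i=0$ have $x_i=z_{ij}=0$. Since each stratum has length $1/T'$,
$$\sum_s\mathbb P(I_s=i)=T'y_i.\tag{6}$$

**Total weight.** For every outcome in the support, the sorting gives $w_{I_1}\le\eta$ and $w_{I_s}\le\mathbb Ew_{I_{s-1}}$ for $s\ge2$. By (6),
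$$\|\tilde x\|_1\le\sum_{i\in H}x_i+\frac\eta{T'}+\sum_{i\notin H}x_i\le1+\frac\eta T.\tag{7}$$

**Overlap.** The constraints give $w_iA_{ji}\ge c_{ij}b_j$. Therefore
$$(A\tilde x)_j/b_j\ge h_j+\frac1{T'}\sum_sc_{i_sj},$$
and Jensen's inequality yields $F(\tilde x)\ge\Phi(i_1,\dots,i_{t'})$. Step 2 never decreases the conditional expectation of $\Phi$, so $F(\tilde x)\ge\mathbb E\,\Phi(I_1,\dots,I_{t'})$.

Fix $j$ and put $\rho_j=\sum_{i\notin H}z_{ij}/b_j$, so that $h_j+\rho_j\le1$. After averaging over the $I_s$, the variables $B_{1j},\dots,B_{t'j}$ remain independent Bernoulli variables. By (6), their means sum to $T'\rho_j$. Lemma A.1 gives
$$F(\tilde x)\ge(1-\psi(T'))\sum_jb_j(h_j+\rho_j)\ge(1-\psi(T))L.$$
The function $F$ is monotone, and $F(cx)\ge cF(x)$ for $c\in[0,1]$. Together with (7), this gives
$$F(\hat x)\ge\frac{1-\psi(T)}{1+\eta/T}\,F(x^*)\ge\Big(1-\psi(T)-\frac\eta T\Big)F(x^*).$$

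**Running time.** Step 1 solves at most $(n+1)^{\lceil1/\eta\rceil-1}$ linear programs of polynomial size. Step 2 evaluates at most $nt$ conditional expectations. Each requires, for every row, the law of a sum of $t'$ independent Bernoulli variables with known rational means. This law is obtained exactly by multiplying $t'$ linear polynomials. ∎

## Appendix B: Proof of Theorem 3.2

A *label cover* instance is a biregular bipartite multigraph $(U,V,E)$ with a map $\pi_e:\Sigma_U\to\Sigma_V$ on each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges satisfied by a labeling. We use the following consequence of the PCP and parallel repetition theorems.

**Lemma B.1** ([2, 21]; see [12] for biregularity)**.** *For every $\delta>0$ there are finite alphabets for which it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $\delta$.*

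A sparse vector may spread its support and weight unevenly over the instance. The next two lemmas show that a typical test still sees no more than its proportional share of either. The first groups vertices into tuples, as in fortification [17].

**Lemma B.2.** *For every fixed integer $M\ge1$, Lemma B.1 remains true for instances with the following property. If $(u,v)$ is a uniform edge and $f:U\to[0,K]$, then*
$$\mathrm{Var}\big(\mathbb E[f(u)\mid v]\big)\le K^2/M.\tag{8}$$

*Proof.* Start with an instance $(U_0,V,E_0)$. Let $U=U_0^M$, labeled by $M$-tuples of labels. For each tuple $u$, index $i\le M$ and edge $(u_i,v)\in E_0$, add an edge from $u$ to $v$ whose map applies the old map to the $i$th label. The new graph is biregular and has polynomial size. Value $1$ is preserved.

Conditional on $i$ and on the coordinates of $u$ other than $u_i$, the new instance is a copy of the old one. So the value does not increase.

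Let $f_i(u_0)=\mathbb E[f(u)\mid u_i=u_0]-\mathbb Ef$, with $u$ uniform on $U_0^M$. The variables $f_i(u_i)$ are projections of $f-\mathbb Ef$ onto mutually orthogonal subspaces, so $\sum_i\mathbb Ef_i^2\le K^2$. Moreover, $\mathbb E[f\mid v]-\mathbb Ef$ is the average of $f_i(u_0)$ over uniform $i$ and a uniform edge $(u_0,v)\in E_0$ at $v$. Jensen's inequality and biregularity give (8). ∎

**Constants.** Choose, in order,
$$\kappa=\frac\gamma{15},\quad Q=\Big\lceil\frac{4(T+1)}{\kappa^3}\Big\rceil,\quad K=\frac{4^QT}{\kappa},\quad M=\Big\lceil\frac{K^2}{\kappa^3}\Big\rceil,\quad\delta=\frac{\kappa}{16^QK^2},$$
and take an instance from Lemma B.2.

**Tests.** A *test* is drawn as follows. Choose $r$ uniformly from $\{2^{Q+1},2^{Q+2},\dots,2^{2Q}\}$ and, independently, $v$ uniformly from $V$. Then choose independent uniform edges $e_1,\dots,e_r$ at $v$. Their left endpoints $u_1,\dots,u_r$ are each marginally uniform on $U$. Randomizing $r$ gives a one-sided law of large numbers that needs only a first moment.

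**Lemma B.3.** *If $f:U\to\mathbb R_+$ has average at most $a$, where $a\le T$, then*
$$\mathbb P\Big(\frac1r\sum_{s=1}^rf(u_s)>a+2\kappa\Big)\le3\kappa.$$

*Proof.* Let $\bar f=\min\{f,K\}$. By Markov's inequality and a union bound, $f(u_s)=\bar f(u_s)$ for all $s$, except with probability at most $4^QT/K=\kappa$. By (8) and Chebyshev's inequality, $\mathbb E[\bar f\mid v]\le a+\kappa$, except with probability at most $\kappa$.

Fix such a $v$. The values $\bar f(u_s)$ are independent copies of a variable $X\ge0$ whose law does not depend on $r$, and $\mathbb EX\le a+\kappa$. For fixed $r$, truncation at $r$ and Chebyshev's inequality bound the probability that their average exceeds $a+2\kappa$ by
$$r\,\mathbb P(X>r)+\frac{\mathbb E[X^2\mathbf 1\{X\le r\}]}{r\kappa^2}\le\kappa^{-2}\,\mathbb E\min\{r,X^2/r\}.$$
Summing two geometric series shows that $\sum_r\min\{r,X^2/r\}\le4X$ when $r$ ranges over powers of two. The average of the bound over our $Q$ values of $r$ is therefore at most $4(T+1)/(Q\kappa^2)\le\kappa$. ∎

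*Proof of Theorem 3.2.*

**The linear system.** Set $k=|U|$. Columns are indexed by pairs $(u,\alpha)\in U\times\Sigma_U$. A row $\omega$ consists of a test and a function $\xi:\Sigma_V\to\{1,\dots,r\}$. Let $b_\omega$ be the probability of $\omega$ when $\xi$ is uniform given the test, and let
$$A_{\omega,(u,\alpha)}=k\,b_\omega\sum_{s=1}^r\mathbf 1\{u_s=u\}\,\mathbf 1\{\xi(\pi_{e_s}(\alpha))=s\}.$$
Given $r$, each of the $r$ summands has expectation $1/(kr)$, so each column sums to one. The alphabets and $r$ are bounded by constants, so the system can be built in polynomial time.

For $x\in\mathbb R^n$, define
$$Z(\omega):=\frac{(Ax)_\omega}{b_\omega}=\sum_{s=1}^r\sum_\alpha kx_{u_s,\alpha}\,\mathbf 1\{\xi(\pi_{e_s}(\alpha))=s\}.$$
With $\omega\sim b$, we have $\|b-Ax\|_1=\mathbb E|1-Z|$. For $x\in\Delta$ we also have $\mathrm{TV}(b,Ax)=\mathbb E(1-Z)_+$.

**Completeness.** If $\sigma$ satisfies every edge, put $x_{u,\sigma(u)}=1/k$ for all $u$ and set the other entries to zero. Then $Z=\sum_s\mathbf 1\{\xi(\sigma(v))=s\}=1$, so $Ax=b$.

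**Soundness.** Suppose the value is at most $\delta$, and let $x$ have at most $Tk$ nonzero entries. Define
$$\mathcal L(u)=\{\alpha:x_{u,\alpha}\ne0\},\qquad\mu(u)=k\sum_\alpha x_{u,\alpha}.$$
The average of $|\mathcal L(u)|$ is at most $T$. If $x\in\Delta$, then $\mu$ is nonnegative with average one. Call a test *good* if:

1. the sets $\pi_{e_s}(\mathcal L(u_s))$, for $s\le r$, are pairwise disjoint;
2. $\sum_s|\mathcal L(u_s)|\le(T+2\kappa)r$;
3. in the case $x\in\Delta$, $\sum_s\mu(u_s)\le(1+2\kappa)r$.

By Lemma B.3, conditions 2 and 3 each fail with probability at most $3\kappa$.

For condition 1, draw two independent uniform edges at a uniform $v$. Let $p_0$ be the probability that both left lists have size at most $K$ and their projections intersect. Consider the following random labeling. Each $u$ receives a uniform label from $\mathcal L(u)$. Independently, each $v$ chooses a uniform incident edge, draws a fresh uniform label from the list at its left endpoint, and projects it. Empty lists are handled arbitrarily.

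This labeling satisfies an expected fraction at least $p_0/K^2$ of the edges, so $p_0\le K^2\delta$. A test contains a list longer than $K$ with probability at most $4^QT/K=\kappa$. A union bound over pairs now shows that condition 1 fails with probability at most $\kappa+16^QK^2\delta=2\kappa$. Hence a test is good with probability at least $1-8\kappa$.

Fix a good test, so that only $\xi$ is random, and let $D=\lceil(T+2\kappa)r\rceil$. Group the terms of $Z$ by projected label. By condition 1, each such label belongs to a single index $s$. By condition 2, there are at most $D$ such labels. After padding with zero coefficients, $Z$ has the law of
$$\sum_{l=1}^DW_lB_l,\qquad B_l\overset{\text{i.i.d.}}{\sim}\mathrm{Bernoulli}(1/r),\qquad\sum_lW_l=W:=\sum_s\mu(u_s).$$
Let $S=\sum_lB_l$. Exchangeability gives $\mathbb E[\sum_lW_lB_l\mid S]=WS/D$, whatever the signs of the $W_l$. By Jensen's inequality,
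$$\mathbb E(1-Z)_+\ge\mathbb E(1-WS/D)_+,\qquad\mathbb E|1-Z|\ge\mathbb E|1-WS/D|.\tag{9}$$

A Bernoulli and a Poisson variable of mean $1/r$ can be coupled with expected distance $2(e^{-1/r}-1+1/r)\le r^{-2}$. Since $r\ge Q\ge(T+2)/\kappa$, we can therefore couple $S$ and $P_T$ so that
$$\mathbb E|S-P_T|\le\frac D{r^2}+\Big|\frac Dr-T\Big|\le2\kappa+\frac{T+2}r\le3\kappa.$$

If $x\in\Delta$, condition 3 gives $0\le W/D\le(1+2\kappa)/T$. The first bound in (9) is then at least
$$\psi(T)-\frac1T\,\mathbb E\big|(1+2\kappa)S-P_T\big|\ge\psi(T)-7\kappa.$$
For general $x$, consider the second bound in (9). If $|W/D|\le2$, it is at least $\lambda(T)-6\kappa$. Otherwise it is at least $2\,\mathbb ES-1\ge1\ge\lambda(T)$.

Both losses are nonnegative on the remaining tests, and $\psi,\lambda\le1$. Averaging over tests gives $\|b-Ax\|_1\ge\lambda(T)-14\kappa$, and $\mathrm{TV}(b,Ax)\ge\psi(T)-15\kappa$ when $x\in\Delta$. ∎

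## Appendix C: Proof of Theorem 4.1

Let $\theta\in\Delta_k$ attain $\mathrm{OPT}$, and write $p^*=q_\theta$. We first bound the error of the dense mixture. The update and its logarithmic potential are from [19]. Sparsity enters through the second moment in (10).

**Lemma C.1.** $\ \mathbb E\,\mathrm{TV}(p^*,\bar q)^2\le3\,\mathrm{OPT}+2\sqrt{5k\ln n/N}$.

*Proof.* We have $\tau\le1/2$, and every $x^s$ is a strictly positive probability vector. The increments $\Gamma_s=\sum_i\theta_i\ln(x_i^{s+1}/x_i^s)$ satisfy
$$\sum_{s\le N}\Gamma_s\le\ln n,\qquad\Gamma_s\ge\ln(1-\tau)\ge-2\tau.$$
Condition on $X_1,\dots,X_{s-1}$. Write $q=q_{x^s}$, and let $R=p^*/q$ on $\{q>0\}$, a set that contains $\{p^*>0\}$. On $\{p^*>0\}$ define
$$r_i=\frac{a_i}{\max\{q,p^*/2\}},\qquad\Omega=\sum_i\frac{\theta_ia_i^2}{(p^*)^2}.$$
Then $r_i\le a_i/q$, $\sum_i\theta_ir_i=\min\{R,2\}$, and $\sum_i\theta_i(r_i-1)^2\le1+4\Omega$. Since $\theta_ia_i\le p^*$,
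$$\mathbb E_{p^*}\Omega=\sum_{i:\theta_i>0}\int_{\{p^*>0\}}a_i\,\frac{\theta_ia_i}{p^*}\le k.\tag{10}$$

The inequality $\ln(1+u)\ge u-u^2$, valid for $u\ge-1/2$, now gives $\Gamma_s\ge\tau g(X_s)$, where
$$g=\max\big\{-2,\ \min\{R,2\}-1-\tau(1+4\Omega)\big\}$$
on $\{p^*>0\}$, and $g=-2$ elsewhere. Subtracting $\int q(R-1)=0$ shows that
$$\mathbb E_{p^*}\big[\min\{R,2\}-1\big]=\int q\min\{(R-1)^2,1\}\ge\int q\,(1-R)_+^2\ge\mathrm{TV}(p^*,q)^2.$$
The function $g$ takes values in $[-2,1]$, so replacing $p^*$ by $p$ changes its mean by at most $3\,\mathrm{OPT}$. With (10), we obtain
$$\mathbb E_pg\ge\mathrm{TV}(p^*,q)^2-5\tau k-3\,\mathrm{OPT}.$$
Summing over $s$ and using the convexity of squared total variation gives
$$\mathbb E\,\mathrm{TV}(p^*,\bar q)^2\le\frac{\ln n}{\tau N}+5\tau k+3\,\mathrm{OPT}.$$
Our choice of $\tau$ yields the claim. ∎

*Proof of Theorem 4.1.* Condition on $\bar q$. For $x\in\Delta_t$, let $f_x=\min\{1,q_x/\bar q\}$, with $0/0=0$. Then
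$$f_x=\int_0^1\mathbf 1\{q_x>u\bar q\}\,du,\qquad\mathbb E_{\bar q}f_x=1-\mathrm{TV}(\bar q,q_x).$$
For a fixed support, the sets $\{q_x>u\bar q\}$ are homogeneous halfspaces in at most $t+1$ features. There are at most $n^t$ supports to consider. If the whole class shatters $D\ge t+1$ points, Sauer's lemma gives $2^D\le n^t(eD/(t+1))^{t+1}$. Its VC dimension is therefore $O(t\ln n)$.

For a class of VC dimension $D$, the expected uniform deviation of empirical probabilities from $N$ samples is $O(\sqrt{D/N})$ [10]. The overlap $F(x)$ of the instance in Step 4 is within $1/N$ of the empirical mean of $f_x$. Hence
$$\mathcal E:=\sup_{x\in\Delta_t}|F(x)-\mathbb E_pf_x|\quad\text{satisfies}\quad\mathbb E\,\mathcal E=O\big(\sqrt{t\ln n/N}\big).$$
For every $x\in\Delta_t$, the value $F(x)$ is within $\mathcal E+\mathrm{TV}(p,\bar q)$ of $1-\mathrm{TV}(\bar q,q_x)$. Theorem 3.1 does not require normalized columns, and $F\le1$, so $F(\hat x)\ge F(\theta)-\psi(T)-\eta/T$. Therefore
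$$\mathrm{TV}(\bar q,q_{\hat x})\le\mathrm{TV}(\bar q,p^*)+\psi(T)+\eta/T+2\mathcal E+2\,\mathrm{TV}(p,\bar q).$$
By the triangle inequality,
$$\mathrm{TV}(p,q_{\hat x})\le\psi(T)+\eta/T+4\,\mathrm{TV}(\bar q,p^*)+3\,\mathrm{OPT}+2\mathcal E.$$
Taking expectations and applying Lemma C.1 completes the proof. ∎

## Appendix D: Proof of Corollary 4.2

We describe each Gaussian by a few sample points and a grid point, in the manner of sample compression [3].

Let $\zeta=\epsilon^2$ and draw $N_0=\lceil2k(d+1)/\zeta\rceil$ preliminary samples. Call a component *missed* if it supplies fewer than $d+1$ of them. If its weight $\theta_i$ is at least $2(d+1)/N_0$, Chebyshev's inequality shows that it is missed with probability at most $4/(\theta_iN_0)$. The expected total weight of missed components is thus at most $2k(d+1)/N_0\le\zeta$.

For a component $\mathcal N(\mu,\Sigma)$ that is not missed, write its first $d+1$ samples as $S_l=\mu+\Sigma^{1/2}Z_l$ for $l=0,\dots,d$. Let
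$$G=[Z_1-Z_0,\dots,Z_d-Z_0],\qquad B=[S_1-S_0,\dots,S_d-S_0]=\Sigma^{1/2}G.$$
The component is the law of $S_0+BG^{-1}(Z-Z_0)$ for a fresh standard Gaussian $Z$.

The matrix $G$ is distributed as a standard Gaussian matrix times $(I+\mathbf 1\mathbf 1^\top)^{1/2}$. Each row of the inverse of a standard Gaussian matrix has norm distributed as $1/|\mathcal N(0,1)|$. Hence, with probability at least $1-\zeta$, the norms $\|Z_0\|$, $\|G\|$ and $\|G^{-1}\|$ are all at most $\Lambda=(2d/\zeta)^{O(1)}$.

Take a grid of pairs $(z,G')$ with entries in $[-\Lambda,\Lambda]$ and spacing $(\zeta/(2d\Lambda))^{C_0}$, for a large constant $C_0$. For every ordered tuple of $d+1$ distinct preliminary samples and every grid point with $G'$ invertible, add the law of $S_0+BG'^{-1}(Z-z)$ to the dictionary. Its size is
$$n\le N_0^{d+1}(2d/\zeta)^{O(d^2)}.$$

Consider the correct tuple and the grid point nearest to $(Z_0,G)$. In coordinates where the true component is standard, this candidate is the law of $Z_0+GG'^{-1}(Z-z)$. Both its mean and $GG'^{-1}-I$ are bounded in norm by $(2d\Lambda)^{O(1)}$ times the spacing. For large $C_0$, the Gaussian KL formula and Pinsker's inequality put it within total variation $\zeta$ of the component.

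Replace each true component by this candidate when it exists, and by an arbitrary dictionary element otherwise. This shows $\mathbb E\,\mathrm{OPT}\le3\zeta$, so $\mathbb E\sqrt{\mathrm{OPT}}\le\sqrt3\,\epsilon$. Apply Theorem 4.1 to fresh samples with $\eta=1$, $T=\lceil\epsilon^{-2}\rceil$ and $N=\lceil k\ln n/\epsilon^4\rceil$. The expected error is $O(\epsilon)$, and the number of operations is polynomial in $n$, $N$ and $d$. Rescaling $\epsilon$ by a constant proves the first claim.

In the axis-aligned case, use pairs of samples, $G=\mathrm{diag}(Z_1-Z_0)$, $B=\mathrm{diag}(S_1-S_0)$ and diagonal $G'$. The same argument applies with $n\le N_0^2(2d/\zeta)^{O(d)}$. ∎

## References

[1] R. Agrawal, T. Campbell, J. Huggins, and T. Broderick. Data-dependent compression of random features for large-scale kernel approximation. *AISTATS*, 2019.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

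[3] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 2020.

[4] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.

[5] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.

[6] S. Barman, O. Fawzi, S. Ghoshal, and E. Gürpınar. Tight approximation bounds for maximum multi-coverage. *IPCO*, 2020.

[7] A. Bhaskara, A. T. Suresh, and M. Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. *AISTATS*, 2015. arXiv:1501.01689.

[8] T. Campbell and T. Broderick. Automated scalable Bayesian inference via Hilbert coresets. *Journal of Machine Learning Research*, 2019.

[9] G. Cornuéjols, M. Fisher, and G. Nemhauser. Location of bank accounts to optimize float. *Management Science*, 1977.

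[10] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[11] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat. Tight approximation for proportional approval voting. *IJCAI*, 2020.

[12] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

[13] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. *COLT*, 2015.

[14] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 1999.

[15] J. Q. Li and A. Barron. Mixture density estimation. *NIPS*, 1999.

[16] A. Liu, J. Li, and A. Moitra. Robust model selection and nearly-proper learning for GMMs. *NeurIPS*, 2022.

[17] D. Moshkovitz. Parallel repetition from fortification. *FOCS*, 2014.

[18] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 1995.

[19] L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.

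[20] A. Rakhlin, D. Panchenko, and S. Mukherjee. Risk bounds for mixture density estimation. *ESAIM: Probability and Statistics*, 2005.

[21] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

[22] D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 1993.
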